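# Splitting an Optimizer into Blocks Squares Its Oracle Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what is lost when a first-order method runs as separate optimizers on blocks of the parameter vector, as in Distributed Kalman Gradient Descent. Consider a convex Lipschitz objective in $n$ variables, an inverse-polynomial target accuracy, and Gaussian measurement noise far below that accuracy. An unsplit method needs $\widetilde\Theta(n)$ gradient evaluations. We prove that every split method needs $\Omega(n^2)$, even with only two blocks, unlimited memory and computation, shared randomness, and access to the loss. If a coordinator sees every full gradient and broadcasts $b$ bits per round, the complexity is $\widetilde\Theta(n+n^2/(1+b))$ for every block size from $1$ to $n/2$. We also treat exact gradients, blocks that cannot see the loss, and smooth stochastic objectives.

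## 1 Introduction

Many optimizers in machine learning treat the parameter vector one piece at a time. RMSProp and Adam keep a state for each coordinate, block preconditioners keep one for each layer, and the learned optimizers of Andrychowicz et al. (2016) run a recurrent network on each coordinate. Vuckovic (2018) uses this design to scale Kalman Gradient Descent (KGD). Distributed KGD cuts the parameters into sub-vectors of length $D$, and each sub-vector has a filter that reads only its own part of the gradient. That paper quantifies the arithmetic saved, warns that filtering quality suffers, and recommends the largest affordable $D$.

What does the split cost? With the isotropic covariances of basic KGD the gain is scalar, so splitting changes nothing. The question matters for filters that would otherwise use information across coordinates. We therefore allow *any* rule inside each block. The blocks share an objective, so they can also influence each other's gradients and use them to communicate.

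We answer the question for convex objectives, up to logarithmic factors. Our contributions are:

- An $\Omega(n^2)$ lower bound for all randomized split methods, where the best earlier bound we know of is the nearly linear one for unsplit methods;
- A matching algorithm for every block size, and the full trade-off between gradient evaluations and coordination;
- An $\Omega(n^2/m)$ lower bound for methods that use $m$ vector operations per gradient;
- For deterministic methods with exact gradients, a proof that the penalty starts near accuracy $n^{-1/2}$;
- A nearly optimal two-block method that observes neither messages nor loss values.

Section 2 defines the model and the algorithm. Section 3 states the main results, and Section 4 extends them. Section 5 discusses earlier work, and Section 6 concludes. The proofs are in Appendix A.

## 2 Problem Setup

Let $X=[-2,2]^n$. An *instance* is a convex function $f:X\to\mathbb R$ together with a measurable map $g:X\to\mathbb R^n$ such that

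$$\|g(z)\|\le 1,\qquad f(z')\ge f(z)+\langle g(z),z'-z\rangle\qquad\text{for all } z,z'\in X .$$

Unmarked norms are Euclidean or operator norms. The goal is a point $\hat z\in X$ with

$$f(\hat z)\le \min_{\|z\|\le1}f(z)+\varepsilon. \tag{1}$$

Queries range over a cube so that each block can stay feasible on its own. As in the measurement equation of KGD, observations carry independent white noise. A query $z_t\in X$ returns

$$(\hat f_t,\hat g_t)=(f(z_t),g(z_t))+\mathcal N(0,\sigma^2I_{n+1}). \tag{2}$$

We write $L=\log_2(1/\varepsilon)$. The letters $c,C,n_0$ denote positive absolute constants, and $\widetilde\Theta$ hides powers of $L$.

### 2.1 Split Dynamics

Fix a partition of the coordinates into blocks.

**Definition 1 (Split Method).** A **split method** with $T$ rounds and $B$ bits draws a shared random seed and then does the following for $t=1,\dots,T+1$.

1. A coordinator, who knows the seed and all earlier answers (2) in full, broadcasts a possibly empty binary string. The total length of these strings is at most $B$.
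2. Each block chooses its coordinates of $z_t$. Its choice is any measurable function of the seed, the messages so far, the earlier values $\hat f_s$, and *its own coordinates* of the earlier gradients $\hat g_s$.

The points $z_1,\dots,z_T$ are queried, and the output is $\hat z=z_{T+1}$. The method **succeeds** if (1) holds with probability at least $1/2$ on every instance.

With iterates clipped to $X$, Distributed KGD, Adam and coordinatewise learned optimizers are split methods with $B=0$. The coordinator accounts for global operations such as gradient norms, inner products and line searches.

### 2.2 Centroid Cuts

Our upper bound is a split form of the center-of-gravity method. A block can publish a bit by moving uphill, since convexity guarantees that the loss then rises.

> **Algorithm 1: Split Centroid Descent**
>
> Set $\tau=\varepsilon/(16\sqrt n)$ and $R=\lceil 3n\ln(8/\varepsilon)\rceil$. Every block sets $K_1$ to be the unit ball.
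>
> For $t=1,\dots,R$:
> 1. Query the centroid $z_t$ of $K_t$.
> 2. The owner of coordinate $j$ rounds $\hat g_{t,j}/\tau$ toward zero to an integer $J_j$, clipped to $|J_j|\le2/\tau$. It encodes $J_j$ in $O(L)$ bits, with $0$ encoded by all zeros.
> 3. Each bit $\beta$ is published by the coordinator or by one extra round. The extra round queries $z_t+\beta\operatorname{sign}(J_j)e_j$. All blocks read a $1$ exactly when the observed value exceeds $\hat f_t+\tau/2$.
> 4. Every block sets $a_t=\tau J$ and $K_{t+1}=K_t\cap\{z:\langle a_t,z-z_t\rangle\le0\}$.
>
> Return $\sum_t\lambda_tz_t$, where the probability vector $\lambda$ minimizes $\max_{\|z\|\le1}\sum_t\lambda_t\langle a_t,z_t-z\rangle$.

## 3 Analysis

We first bound what any split method can do, and then show that Algorithm 1 attains this bound. Both steps use the following assumptions.

**Assumption 1.** $n\ge n_0$, and no block has more than $2n/3$ coordinates.

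**Assumption 2.** $\varepsilon\le n^{-12}$ and $\varepsilon^{6/5}\le\sigma\le\varepsilon^{11/10}$.

We have not optimized the exponents. The lower bound uses only the lower limit on $\sigma$, and the upper bounds use only the upper limit.

### 3.1 Lower Bound

**Theorem 1 (Cost of Splitting).** *Under Assumptions 1 and 2, every successful split method satisfies*

$$T\ge cn\qquad\text{and}\qquad T+\frac BL\ge cn^2 .$$

*Proof.* See Appendix A.1, which combines Lemmas 1, 2 and 3. ∎

The hard objective has two groups of variables, $x$ and $y$, held by different blocks. It contains a random quadratic in $x$, which is visible only when $x\approx y$ and $x$ is near a random subspace. The blocks holding $y$ receive a gradient with at most one nonzero entry, so they learn $O(L)$ bits per round. Each new direction in the subspace costs them $\Omega(nL)$ bits. Minimizing the quadratic takes $\Omega(n)$ directions, however much the coordinator computes.

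### 3.2 Optimization

**Theorem 2 (Matching Upper Bound).** *Let $n\ge n_0$ and let Assumption 2 hold. For every partition, Algorithm 1 succeeds within any budget satisfying*

$$T\ge CnL\qquad\text{and}\qquad T+B\ge Cn^2L^2 .$$

*Proof.* This follows from Lemma 4; see Appendix A.2. ∎

In particular, an unsplit method needs only $O(nL)$ queries. With $b$ bits per round on average, Theorems 1 and 2 place the optimal number of rounds $T^*$ in the range

$$c\Big(n+\frac{n^2L}{L+b}\Big)\;\le\; T^*\;\le\; C\Big(nL+\frac{n^2L^2}{1+b}\Big). \tag{3}$$

### 3.3 Scalability

The block size does not appear in (3). In the worst case, a factor of about $n$ is lost by the first cut into two halves. Cutting further, down to single coordinates, loses at most logarithmic factors.

Theorem 1 also applies to methods that run on one machine. Call a method a *vector method* if it has the following form. It keeps any number of registers in $\mathbb R^n$. Each instruction loads a gradient into a register, queries or outputs a register, or acts on the registers coordinate by coordinate. An instruction, including its scalar coefficients, is described by $O(L)$ bits. It may be selected by any computation on the full history.

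**Corollary 1.** *Let $n\ge n_0$ and let Assumption 2 hold. A successful vector method needs $\Omega(n^2)$ instructions. With $m$ instructions per gradient, it needs $\Omega(n^2/m)$ gradients.*

*Proof.* Use blocks of size one, and let the coordinator broadcast the instructions. ∎

With $O(L)$-bit coefficients, this covers momentum and conjugate gradient methods, L-BFGS with $m$ pairs, and bundle methods with $m$ cuts. If each instruction touches all $n$ coordinates, the total work is $\Omega(n^3)$.

## 4 Extensions

We consider three changes to the model: exact gradients, no loss values, and smooth objectives.

### 4.1 Exact Gradients and Moderate Accuracy

For $\varepsilon\ge n^{-1/2}$, subgradient descent uses $O(\varepsilon^{-2})$ queries, which is optimal among deterministic methods (Nemirovski & Yudin, 1983). It is a split method, so splitting is free in that range. The next result shows that this stops once $\varepsilon$ is smaller than $n^{-1/2}$ by polylogarithmic factors.

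**Theorem 3 (Exact Gradients).** *Let Assumption 1 hold and let $\varepsilon\le cn^{-1/2}$. Suppose the oracle returns $g(z)$ exactly and $f(z)$ rounded down to a multiple of $\varepsilon^2$. Every successful deterministic split method satisfies*

$$TL+B\ge c\min\{n^2,\ (n/\varepsilon)^{2/3}\},$$

*even if $f$ is promised to be a maximum of at most $2n$ affine functions.*

*Proof.* See Appendix A.3. ∎

Some limit on precision is necessary. If values and gradients are both exact real numbers, then $N$ blocks can succeed in $O(NnL)$ rounds with $B=0$, as shown in Appendix A.3.

### 4.2 Two Blocks without Loss Values

The blocks of Distributed KGD see only their own gradients. For two blocks, Theorem 1 remains tight in this setting.

**Theorem 4 (Gradients Only).** *Let $n\ge n_0$ and let Assumption 2 hold. Two blocks can succeed in $O(n^2L^3)$ rounds with $B=0$ and without reading the values $\hat f_t$.*

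*Proof.* See Appendix A.2. ∎

The second block runs a constant-gain filter of the KGD type. The first block schedules its moves so that the filter's output is an approximate subgradient of the partially minimized objective.

### 4.3 Smooth Stochastic Objectives

KGD was proposed for smooth objectives with unbiased gradient estimates, and the separation also occurs there. Let $\xi$ have a smooth density with compact support in the interior of $X$. For an instance $(f,g)$, put

$$\zeta=(1-\varepsilon^2)z+\varepsilon^2\xi,\qquad F(z)=E[f(\zeta)].$$

The oracle for $F$ draws a fresh $\xi$, evaluates (2) at $\zeta$, and multiplies the gradient by $1-\varepsilon^2$. This is the usual reparameterization estimator.

**Proposition 1.** *Let Assumptions 1 and 2 hold. Each $F$ is convex and $C^\infty$, and its gradient estimate is unbiased with second moment at most $2$. An unsplit method reaches accuracy $\varepsilon/2$ on this family in $O(nL)$ queries. Every split method that reaches this accuracy obeys the bounds of Theorem 1.*

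*Proof.* See Appendix A.3. ∎

The higher derivatives of $F$ may grow with $1/\varepsilon$.

## 5 Related Work

The nearly linear complexity of unsplit convex optimization is classical (Nemirovski & Yudin, 1983). Marsden, O'Carroll, Sidford and Zhang (2025) study it under isotropic gradient noise. Separations for particular update rules are also known, for example between SGD and Muon (Tao, Yu, Zou & Zhang, 2026). Theorem 1 restricts only the information available to a block.

The closest lower bounds concern memory. Marsden, Sharan, Sidford and Valiant (2022), Blanchard, Zhang and Jaillet (2023a), and Chen and Peng (2023) prove superlinear query bounds, with exponents up to $4/3$, for convex optimization with limited storage. These do not apply to split methods, whose storage is unlimited.

Our proofs use several existing ideas:

- From Marsden et al. (2022), we take a random null-space penalty and the principle that robustly independent null vectors are expensive to describe.
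- Lemma 2 uses the Wishart conditioning argument of Braverman, Hazan, Simchowitz and Woodworth (2020).
- Theorem 3 uses a resisting oracle of Nemirovski's type, as do Blanchard et al. (2023a).
- Lemma 4 is an accuracy certificate in the sense of Nemirovski, Onn and Rothblum (2010).
- Nested cutting planes appear in Blanchard, Zhang and Jaillet (2023b). Communicating through actions is familiar from multiplayer bandits (Boursier & Perchet, 2019).

The new steps in Theorem 1 are a coupling that limits what one group of blocks can learn, and a simulation of all queries by a few matrix–vector products.

Communication in optimization has been studied since Tsitsiklis and Luo (1987); see Arjevani and Shamir (2015), Dagan, Kur and Shamir (2019), and Ghadiri et al. (2024). There, different parties hold different data and pay for every exchange. Here, the oracle computes a joint function of all blocks at each call, and the coordinator receives everything for free. Basu, Jiang, Kerger and Molinaro (2023) study oracles that return single bits of first-order information, whereas our blocks jointly receive whole gradients.

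Finally, $\widetilde O(n^2)$ sufficiently accurate function values are enough for convex optimization (Lee, Sidford & Vempala, 2018). Thus split methods with $B=0$ have the same exponent as derivative-free methods. Theorem 1 contains a lower bound for noisy derivative-free methods, and we claim no priority for that special case.

## 6 Conclusions

Splitting raises the high-accuracy oracle complexity of convex optimization from $\widetilde\Theta(n)$ to $\widetilde\Theta(n^2)$. No choice of filter inside the blocks avoids this loss, and (3) states how much coordination recovers it.

We have not determined the exact rate at intermediate accuracies, the randomized complexity with exact gradients, or the rate for many blocks without loss values. Our hard instance also relies on a kink, so smooth objectives with only small additive noise remain open.

## A Proofs

Throughout, $n$ is sufficiently large and, without loss of generality, $T\ge1$. Every $o(1)$ is as $n\to\infty$, uniformly over the permitted $\varepsilon$, $\sigma$ and methods.

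### A.1 Lower Bound Proofs

Some union $Y$ of blocks has between $n/3$ and $2n/3$ coordinates. Indeed, take one block of size at least $n/3$ if there is one. Otherwise add blocks until their total size reaches $n/3$.

Let $d=\lfloor n/6\rfloor$. Select $2d$ coordinates $y$ inside $Y$ and $2d$ coordinates $x$ outside $Y$. Our objectives ignore the remaining coordinates.

Let $A\in\mathbb R^{d\times2d}$ have independent $\mathcal N(0,1/(9d))$ entries, and define

$$w(x,y)=\tfrac12\max\{\|x-y\|_\infty,\ \|Ax\|_\infty\}.$$

This is a maximum of $6d$ linear functions. Let $\nabla w$ be the gradient of the first maximizer in a fixed order. Its $y$-part is $0$ or $\pm e_i/2$, and $\|\nabla w\|\le1$ when $\|A\|\le1$.

A standard Gaussian $a\times b$ matrix has norm at most $\sqrt a+\sqrt b+s$ with probability at least $1-e^{-s^2/2}$. Hence $P(\|A\|\le1)=1-o(1)$.

Fix $\Lambda\ge5$. To a sequence $y_1,y_2,\dots$ associate the subspaces $S_0=\{0\}$ and

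$$S_t=\begin{cases}S_{t-1}+\mathbb Ry_t&\text{if }\operatorname{dist}(y_t,S_{t-1})>\Lambda\|Ay_t\|,\\ S_{t-1}&\text{otherwise.}\end{cases}$$

In both cases $\operatorname{dist}(y_t,S_t)\le\Lambda\|Ay_t\|$. If $\|A\|\le1$, it follows that for every $x_t$,

$$\operatorname{dist}(x_t,S_t)\le(1+\Lambda)\|x_t-y_t\|+\Lambda\|Ax_t\|\le6\Lambda\sqrt d\;w(x_t,y_t). \tag{4}$$

**Lemma 1 (Few Directions).** *Fix a split method, its seed, and all noise vectors. Fix a set $\mathcal A$ of at most $\varepsilon^{-7}$ possible noiseless observations for $Y$, each consisting of a value and the $Y$-part of a gradient. Let $\mathcal Y$ be the set of sequences $(y_1,\dots,y_{T+1})$ generated by observations in $\mathcal A$ and arbitrary messages of total length at most $B$. If $A$ is drawn independently, then*

$$P\big(\dim S_{T+1}\ge k\text{ for some sequence in }\mathcal Y\big)\le2^{11(TL+B)}(5/\Lambda)^{dk}.$$

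*Proof.* There are at most $2^B\binom{B+T+1}{T+1}\le2^{2B+T+1}$ message histories. Therefore $|\mathcal Y|\le2^{7TL+2B+T+1}$.

Fix a sequence and indices $t_1<\dots<t_k$. Let $\delta_j$ be the distance from $y_{t_j}$ to the span of $y_{t_1},\dots,y_{t_{j-1}}$. If these are the first $k$ indices at which $S_t$ grows, then $\delta_j>0$ and $\|Ay_{t_j}\|<\delta_j/\Lambda$ for every $j$.

Given $Ay_{t_1},\dots,Ay_{t_{j-1}}$, the vector $Ay_{t_j}$ is Gaussian with covariance $\delta_j^2I/(9d)$. The unit ball of $\mathbb R^d$ has volume at most $(2\pi e/d)^{d/2}$. Bounding the density by its maximum shows that the conditional probability of $\|Ay_{t_j}\|<\delta_j/\Lambda$ is at most $(3\sqrt e/\Lambda)^d\le(5/\Lambda)^d$.

Multiply over $j$. Then take a union bound over $\mathcal Y$ and over the at most $2^{T+1}$ index sets. ∎

This event covers all message histories at once, so it does not matter what the coordinator learns about $A$.

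**Lemma 2 (Few Products).** *Let $W=G^\top G$, where $G$ is a standard Gaussian $(d-1)\times d$ matrix, $d\ge16$, and $k\le d/4$. Suppose a procedure, whose own randomness is independent of $W$, adaptively observes at most $k$ products $Wv$. If $V$ is the span of the queried vectors, then*

$$\Gamma:=\sup_{u\in V}\,(2u_1-u^\top Wu)\qquad\text{satisfies}\qquad E[\Gamma]\le1 .$$

*Proof.* By orthonormalizing and adding queries, we may assume that there are exactly $k$ orthonormal queries. We eliminate one variable at each query.

After $j$ steps, the remaining objective is $2\langle r_j,u\rangle-u^\top W_ju$ on the orthogonal complement of the first $j$ queries. Initially $r_0=e_1$ and $W_0=W$. We maintain two properties. First, $r_j$ and $W-W_j$ are determined by the history. Second, given the history, $W_j$ has the law of $H^\top H$ for a standard Gaussian $(d-1-j)\times(d-j)$ matrix $H$.

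Let $v$ be the next query, and let $\Pi$ project onto its orthogonal complement within the remaining space. Put

$$s=v^\top W_jv,\qquad h=\Pi W_jv/\sqrt s,\qquad W_{j+1}=\Pi W_j\Pi-hh^\top .$$

The query reveals exactly $(s,h)$. Use rotational invariance to make $v$ the first basis vector. Then $s$ is the squared length of the first column of $H$, and $h$ lists the components of the other columns along it. The matrix $W_{j+1}$ is the Gram matrix of their perpendicular components. Hence these three objects are conditionally independent, with $s\sim\chi^2_{d-1-j}$, $h\sim\mathcal N(0,I_{d-1-j})$, and $W_{j+1}$ of the required law.

Let $\alpha=\langle r_j,v\rangle$. For $u=tv+u'$ with $u'\perp v$, completing the square gives

$$\max_t\big[2\langle r_j,u\rangle-u^\top W_ju\big]=\frac{\alpha^2}{s}+2\langle r_{j+1},u'\rangle-u'^\top W_{j+1}u',$$

where $r_{j+1}=\Pi r_j-\alpha h/\sqrt s$. Thus $\Gamma$ is the sum of the $k$ terms $\alpha^2/s$.

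Since $E[1/s]=1/(d-3-j)$, conditionally on the history we have

$$E\|r_{j+1}\|^2=\|r_j\|^2+\frac{2\alpha^2}{d-3-j}.$$

Also $\alpha^2\le\|r_j\|^2$. Put $\theta=k/(d-2-k)\le0.4$. Then $E\|r_j\|^2\le e^{2\theta}$ for $j<k$, and $E[\Gamma]\le\theta e^{2\theta}<1$. ∎

**The hard instance.** Draw $W$ as in Lemma 2, independently of $A$. Let $U\in\mathbb R^{2d\times d}$ have orthonormal columns spanning $\ker A$, chosen measurably from $A$. Set

$$\gamma=\frac{10^{-4}}{\sqrt d},\quad \kappa=\frac{\gamma^2}{d^2},\quad \eta=\frac{8\varepsilon}{\kappa},\quad \Delta=\varepsilon^{2/3},\quad \Lambda=\varepsilon^{-1/48},\quad k=\lfloor d/4\rfloor .$$

Since $d\le\varepsilon^{-1/12}$, we have

$$12\Lambda\sqrt d\,\eta\le C\varepsilon^{33/48}\le\Delta,\qquad \eta\le\Delta\le\kappa/2. \tag{5}$$

With $u=U^\top x$, define

$$q(x)=\frac{u^\top Wu-2\gamma u_1}{50d^2},\qquad p=\frac{(\eta+\eta q-w)_+}{2\eta},$$

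$$f=w+\eta p^2,\qquad g=(1-p)\nabla w+\eta p\nabla q .$$

The event $\mathcal E=\{\|A\|\le1,\ \|W\|\le5d\}$ has probability $1-o(1)$. On $\mathcal E$, throughout the ball $\|x\|^2\le8d$, which contains all feasible $x$,

$$|q|\le1,\qquad\|\nabla q\|\le1,\qquad 0\preceq\nabla^2q\preceq I. \tag{6}$$

As a function of the two numbers $(w,q)\in[0,\infty)\times[-1,1]$, the expression $w+\eta p^2$ is convex. Its partial derivatives are $1-p$ and $\eta p$, and $p\in[0,1]$. It is therefore nondecreasing in both arguments, and $(f,g)$ is an instance on $\mathcal E$. Moreover,

$$f\ge\tfrac\eta4(1+q)^2,\qquad\text{with equality when }w=0. \tag{7}$$

**The simulated oracle.** At a query $(x_t,y_t)$, first update $S_t$, and let $\bar x$ be the projection of $x_t$ onto $S_t$. Put

$$\tilde q=q(\bar x)+\langle\nabla q(\bar x),x_t-\bar x\rangle .$$

If $w>2\eta$, set $\tilde p=0$. Otherwise, obtain $\tilde p$ by clipping $(\eta+\eta\tilde q-w)/(2\eta)$ to $[0,1]$ and rounding down to a multiple of $\Delta^2$. Let $\tilde f$ be $\min\{n,\ w+\eta\tilde p^2\}$, rounded down to a multiple of $\Delta^2$, and let

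$$\tilde g=(1-\tilde p)\nabla w+\eta\tilde p\nabla q(\bar x).$$

The simulated oracle returns $(\tilde f,\tilde g)$ plus the noise in (2). The subspace is also updated at the output point. This oracle is defined whether or not $\mathcal E$ holds.

**Lemma 3 (Simulation).** *Fix the seed and a pair $(A,W)$ in $\mathcal E$. If $T\le n^2$, the true and simulated transcripts have total variation distance $o(1)$.*

*Proof.* We compare the means of the two answers after the same history. If $w>2\eta$, then $p=\tilde p=0$, so only the rounding of the value differs.

If $w\le2\eta$, then (4) and (5) give $\|x_t-\bar x\|\le\Delta$. By (6),

$$|q(x_t)-\tilde q|\le\Delta^2,\qquad |p-\tilde p|\le2\Delta^2,\qquad \|\nabla q(x_t)-\nabla q(\bar x)\|\le\Delta .$$

Consequently,

$$\|g-\tilde g\|\le4\Delta^2+\eta\Delta\le5\Delta^2,\qquad |f-\tilde f|\le4\eta\Delta^2+\Delta^2\le2\Delta^2 .$$

In both cases the means differ by at most $6\Delta^2$. By the chain rule, the relative entropy between the transcripts is at most

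$$\frac{18T\Delta^4}{\sigma^2}\le18\,\varepsilon^{-1/6+8/3-12/5}=18\,\varepsilon^{1/10}.$$

Pinsker's inequality completes the proof. ∎

*Proof of Theorem 1.* Suppose that $T<cn$ or $T+B/L<cn^2$. We run the method on the simulated oracle.

1. *The subspace stays small.* The noiseless observation of $Y$ lies in a fixed set, independent of $(A,W)$, of size at most
$$(4d+1)(\Delta^{-2}+1)(n\Delta^{-2}+1)\le\varepsilon^{-7}.$$
Since $5/\Lambda\le2^{-L/96}$, Lemma 1 gives
$$P(\dim S_{T+1}\ge k)\le2^{11(TL+B)-Ldk/96}.$$
If $T+B/L<cn^2$ and $c$ is small, this is $o(1)$. If $T<cn$, then $\dim S_{T+1}\le T+1<k$ always.

2. *The quadratic is not minimized there.* Condition on $A$, the seed and the noise. The simulation accesses $W$ only through the products $WU^\top y_t$ at the times when $S_t$ grows, because these determine $q$ and $\nabla q$ on $S_t$. Stop the simulation if the dimension reaches $k$, and apply Lemma 2. By Markov's inequality, $\Gamma\le25$ with probability at least $0.96$. On this event, if the simulation was not stopped, rescaling $u$ by $\gamma$ gives
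$$q(x)\ge-\frac{\gamma^2\Gamma}{50d^2}\ge-\frac\kappa2\qquad\text{for all }x\in S_{T+1}. \tag{8}$$

3. *A better point exists.* Let $v$ be the unit null vector of $W$ with $v_1\ge0$. It is uniform on a half-sphere, so $v_1\ge0.01/\sqrt d=100\gamma$ with probability at least $0.99$. Define $z_*$ by $x=y=Uv/2$, with all other coordinates zero. Then $\|z_*\|\le1$, $w=0$ and $q\le-2\kappa$ at this point. On $\mathcal E$, equation (7) yields
$$f(z_*)\le\tfrac\eta4(1-2\kappa)^2 .$$

4. *The output fails.* Suppose that $\mathcal E$ and the events of steps 1–3 hold. If $w(\hat z)>2\eta$, then $f(\hat z)-f(z_*)>\eta>\varepsilon$. Otherwise, (4) and (5) place $\hat x$ within $\Delta\le\kappa/2$ of $S_{T+1}$. Then (6) and (8) give $q(\hat x)\ge-\kappa$, and (7) gives
$$f(\hat z)-f(z_*)\ge\tfrac\eta4\big[(1-\kappa)^2-(1-2\kappa)^2\big]\ge\tfrac{\eta\kappa}4=2\varepsilon .$$

In the simulation, $\mathcal E$ and (1) therefore hold together with probability at most $0.05+o(1)$. By Lemma 3, the same is true for the actual oracle. Since $P(\mathcal E)=1-o(1)$, there is a fixed instance on which (1) has probability at most $0.1$. The method does not succeed. ∎

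### A.2 Optimization Proofs

Call $a$ a *$\delta$-subgradient* of $\phi$ at $z$ if $\phi(z')\ge\phi(z)+\langle a,z'-z\rangle-\delta$ for all $z'$ in the unit ball.

**Lemma 4 (Certificates).** *Let $0<\alpha<1$. Starting from the unit ball $K\subset\mathbb R^m$, make $R\ge3m\ln(1/\alpha)$ cuts through successive centroids $z_t$, using any vectors $a_t$ with $\|a_t\|\le2$. There is a probability vector $\lambda$, determined by the pairs $(z_t,a_t)$, such that*

$$\max_{z\in K}\sum_t\lambda_t\langle a_t,z_t-z\rangle\le4\alpha .$$

*If each $a_t$ is a $\delta$-subgradient of a convex function $\phi$ at $z_t$, then*

$$\phi\Big(\sum_t\lambda_tz_t\Big)\le\min_K\phi+4\alpha+\delta .$$

*Proof.* If some $a_t=0$, put all the weight on it. Otherwise we use Grünbaum's (1960) theorem: each side of a hyperplane through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume. The final body thus has volume less than $\alpha^m\operatorname{vol}(K)$.

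For each $z\in K$, some point $z'\in(1-\alpha)z+\alpha K$ has therefore been removed, say at step $t$. Then

$$\langle a_t,z_t-z\rangle\le\langle a_t,z'-z\rangle\le4\alpha .$$

The minimax theorem supplies $\lambda$. The second claim follows by averaging the subgradient inequalities and using convexity. ∎

Each run below has $O(n^2L^3)$ rounds, so it involves at most $1/\varepsilon$ scalar noise variables. Assumption 2 gives $\tau/(8\sigma)\ge\varepsilon^{-1/20}/128$. With probability $1-o(1)$, every noise variable therefore has magnitude at most $\tau/8$. We work on this event, where each gradient error has norm at most $\varepsilon/128$.

*Proof of Theorem 2.* Each signalling query lies in $X$, since $\|z_t\|\le1$. For a zero bit, the observed value exceeds $\hat f_t$ by at most $\tau/4$.

A one bit implies $J_j\ne0$. Hence $\operatorname{sign}(J_j)\,g_j(z_t)\ge7\tau/8$, and convexity shows that the observed increase is at least $5\tau/8$. All bits are therefore decoded correctly, and all blocks hold the same $K_t$.

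We have $\|a_t-g(z_t)\|\le2\tau\sqrt n=\varepsilon/8$, so $a_t$ is an $(\varepsilon/4)$-subgradient. Lemma 4 with $\alpha=\varepsilon/8$ gives (1).

There are $R=O(nL)$ centroid queries and $O(n^2L^2)$ published bits. Each bit costs either one round or one coordinator bit. ∎

*Proof of Theorem 4.* Here write $z=(x,y)$ for the two entire blocks. Put

$$\phi(y)=\min_{\|x\|\le1}f(x,y),\qquad \alpha=\varepsilon/20,\qquad R=\lceil3n\ln(1/\alpha)\rceil .$$

The function $\phi$ is convex. We first show how the second block obtains an approximate subgradient of $\phi$ at a point $y$ of its unit ball.

While $y$ is held fixed, the first block runs Lemma 4 with its observed gradients. It obtains points $x_1,\dots,x_R$ and weights $\lambda$. Write $g(x_t,y)=(g_t^x,g_t^y)$. Each gradient error is at most $\alpha$, so

$$\sum_t\lambda_t\langle g_t^x,x_t-x'\rangle\le6\alpha\qquad\text{for all }\|x'\|\le1. \tag{9}$$

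The second block does not know $\lambda$. The two blocks instead use the fixed weights

$$\omega_s=R^{-1}(1-1/R)^s,\qquad 0\le s<\lceil R\ln(1/\alpha)\rceil .$$

The first block starts with remaining weights $\lambda$. In slot $s$, it replays a point of largest remaining weight and subtracts $\omega_s$ from that weight. This is possible because the remaining total is $R\omega_s$. At the end, the remaining total is at most $\alpha$.

The second block forms the $\omega$-weighted sum $a$ of its observed gradients. If the slots are played in reverse order, this is an exponential moving average with gain $1/R$. In either order,

$$\Big\|a-\sum_t\lambda_tg^y_t\Big\|\le2\alpha .$$

Average the subgradient inequalities at the points $(x_t,y)$, and use (9). For $\|x'\|,\|y'\|\le1$ this gives

$$f(x',y')\ge\phi(y)+\langle a,y'-y\rangle-10\alpha .$$

Thus $a$ is a $10\alpha$-subgradient of $\phi$ at $y$.

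The second block now runs Lemma 4 with these vectors. It obtains $\hat y$ with $\phi(\hat y)\le\min_{\|y\|\le1}\phi(y)+14\alpha$. One last run by the first block gives $\hat x$ with $f(\hat x,\hat y)\le\phi(\hat y)+6\alpha$.

The product of the two unit balls contains the unit ball of $\mathbb R^n$, so (1) holds. The number of rounds is $O(R^2\ln(1/\alpha))=O(n^2L^3)$. ∎

### A.3 Miscellaneous Proofs

*Proof of Theorem 3.* Use $Y,d,x,y,w$ and $S_t$ from Appendix A.1, now with

$$\Lambda=10,\qquad k=\Big\lfloor\min\big\{d/4,\ (4320\,\varepsilon\sqrt d)^{-2/3}\big\}\Big\rfloor,\qquad \mu=\frac1{720k\sqrt d}.$$

The hypothesis on $\varepsilon$ gives $k\ge1$. Suppose $TL+B\le dk/22$.

Let $\mathcal A$ consist of the observations whose value is a multiple of $\varepsilon^2$ in $[0,n]$ and whose gradient part is $0$ or $\pm e_i/2$ in a $y$-coordinate. It has at most $\varepsilon^{-7}$ elements. By Lemma 1, we can fix $A$ with $\|A\|\le1$ such that $\dim S_{T+1}<k$ for every sequence in $\mathcal Y$.

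During the run we choose orthonormal vectors $u_1,\dots,u_k\in\ker A$. They define

$$f=\max\{w,\ell_1,\dots,\ell_k\},\qquad \ell_i(x)=\mu\langle u_i,x\rangle+3\varepsilon-\frac{i\varepsilon}{k}.$$

Let $g$ be the gradient of the first maximizer, with the pieces of $w$ listed first. This is an instance with $6d+k\le2n$ pieces and values in $[0,n]$.

Choose $u_1$ arbitrarily. Whenever $S_t$ grows to dimension $j-1$, choose $u_j$ orthogonal to $S_t$ and to $u_1,\dots,u_{j-1}$. This is possible because $2(j-1)<d\le\dim\ker A$. Answer each query using only $w,\ell_1,\dots,\ell_j$, where $j=\dim S_t+1$.

Every observation of $Y$ lies in $\mathcal A$, so $j$ never exceeds $k$. Update $S_t$ in the same way at the output point. Then choose any remaining vectors $u_i$ orthogonal to $S_{T+1}$.

We check that the answers agree with the final $f$. At time $t$, every $u_i$ with $i\ge j$ is orthogonal to $S_t$. By (4),

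$$\mu|\langle u_i,x_t\rangle|\le\frac{w}{12k}\qquad\text{for all }i\ge j. \tag{10}$$

Take $i>j$. If $w\ge6\varepsilon$, then $\ell_i<w/2+3\varepsilon\le w$. If $w<6\varepsilon$, then $\ell_j-\ell_i\ge\varepsilon/k-w/(6k)>0$. An omitted piece is therefore never a maximizer.

At the output, (10) gives $f(\hat z)\ge\max\{w,\ 2\varepsilon-w/12\}>\varepsilon$. Now consider the point

$$x=y=-\frac1{2\sqrt k}\sum_{i=1}^ku_i ,$$

with all other coordinates zero. It lies in the unit ball and has $w=0$. Every $\ell_i$ is negative there, because $\mu/(2\sqrt k)\ge3\varepsilon$. Its value is $0$, so the method fails.

A successful method thus has $TL+B>dk/22\ge c\min\{n^2,(n/\varepsilon)^{2/3}\}$. ∎

*Proof of Proposition 1.* The function $F$ is an average of convex functions and a convolution with a smooth density. It is therefore convex and $C^\infty$. Since $g=\nabla f$ almost everywhere, the gradient estimate is unbiased. Its second moment is at most $1+n\sigma^2\le2$.

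We have $\|\zeta-z\|\le4\varepsilon^2\sqrt n$, so $\sup_X|F-f|=o(\varepsilon)$. A split method for $f$ can simulate the oracle for $F$ by drawing $\xi$ from the shared seed, because $\zeta$ is computed coordinate by coordinate. Accuracy $\varepsilon/2$ for $F$ implies (1) for $f$, so Theorem 1 applies.

For the upper bound, $g(\zeta)$ is a $2\|\zeta-z\|$-subgradient of $f$ at $z$. On the noise event of Appendix A.2, each observed gradient is hence an $(\varepsilon/32)$-subgradient of $f$. Lemma 4 with $\alpha=\varepsilon/16$ then gives accuracy $\varepsilon/2$ for $F$ in $O(nL)$ queries. ∎

*Exact real answers (Section 4.1).* Suppose that $f$ and $g$ are observed exactly. In Algorithm 1, let each block encode all of its integers $J_j$ as a single integer $M\ge1$. If they are all zero, the block stays still.

Otherwise, the block picks a coordinate with $|g_j|\ge\tau$ and moves it uphill by $r=(\tau/2)^M$. The value rises by an amount in $[\tau r,r]$. These intervals are disjoint for different $M$, so every block recovers $M$ from one round. Each cut takes $N+1$ rounds, for a total of $O(NnL)$.
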